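\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\ep}{\varepsilon}
\newcommand{\Ub}{\overline{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Uad}{\mathcal{U}_{C,\overline{U}}}
\DeclareMathOperator{\alt}{alt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf Infinitely many switches in optimal long campaigns\\ with immature sterile mosquitoes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sterile insect technique reduces a mosquito population by releasing sterile males. Almeida, Duprez, Privat and Vauchelet asked how to distribute a given stock in time so as to minimise the wild population at a final date. Their simulations, made for releases of adults, suggest a concentrated bang-bang protocol. We show that no such description extends to males which must first pass through immature stages, as released pupae do. We assume that wild males and females are equally numerous, that the adult stage is the longest wild stage, that the exit rates of the sterile stages satisfy an explicit separation condition, and that the maximal release rate suffices for elimination. For all large stocks and all sufficiently long horizons, the optimal control is then unique, and it switches infinitely often before entering a singular arc. This holds for every number $m\geq2$ of sterile stages, even or odd. Under the same assumptions, the best bang-bang protocol with $N$ release windows misses the optimum by an amount of exact order $N^{-2m}$, and every $\ep$-optimal protocol has total variation at least of order $\log(1/\ep)$.
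\end{abstract}

\section{Introduction}

Dengue, chikungunya and Zika are transmitted by \textit{Aedes} mosquitoes, and one way to limit their spread is to release sterile males, whose matings leave no offspring. The number of insects that can be reared is limited, so the timing of the releases matters. Periodic, feedback and optimised protocols have been studied in many works, see e.g. \cite{bliman1,bliman2,agbo,instant}.

Almeida, Duprez, Privat and Vauchelet \cite{ADPV1} minimise the wild population at a final time $T$, under a bound $\Ub$ on the release rate and a bound $C$ on the total release. They start from the whole life cycle, remove the larvae and the pupae by a fast dynamics argument, and let the control act directly on the sterile adults. They prove that an optimal control exists and that, if $\Ub T>C$, it uses the whole stock and vanishes near $T$. In their simulations it is moreover bang-bang and concentrated around one date, and they leave the analysis of these two features open. In \cite{ADPV2}, the same authors treat a related problem with a single equation for the wild population. For large $\Ub$, the optimal control then has at most three arcs, one of which is singular, and it is unique for long horizons. For the stage-structured model of \cite{ADPV2}, this structure is observed numerically. Singular arcs for a sterile insect model with uncertain parameters are computed in \cite{aronna}.

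In this paper we ask how far such finite descriptions can be extended. We restore the aquatic stages, and we let the released males go through at least one immature stage before they compete for mates. Releases of pupae have been used in field trials \cite{bellini}. Our assumptions are \eqref{H1}--\eqref{H3} below: the adult stage is the longest wild stage, the exit rates of the $m\geq2$ sterile stages are separated, and the rate $\Ub$ suffices for elimination. As in \cite{ADPV1}, wild males and females are equally numerous. When $C/\Ub$ and $T-C/\Ub$ are large, the properties proved in \cite{ADPV1} persist, but the optimal control, which is unique, has \emph{infinitely many} release windows (Theorem \ref{thm:main}). We then bound from both sides the loss caused by simpler protocols (Theorem \ref{thm:loss}).

Accumulation of switching times is known as chattering, or the Fuller phenomenon \cite{fuller,kupka,ZB}. Ledzewicz and Sch\"attler \cite{LS} showed, in models of cancer therapy, that a linear lag raises the order of a singular arc from one to two and leads to chattering junctions. The same mechanism is at work here, with a singular arc of order $m$. The classical junction theorem \cite{KKM,MP} forbids a jump from a bang arc to a singular arc of even order. However, it does not say whether a global minimiser contains a singular arc, it allows continuous junctions, and it allows jumps when the order is odd. We settle these three points for the present nonlinear problem. To our knowledge, chattering has not been proved before for a model of the sterile insect technique. Upper bounds on the loss caused by truncating a chattering control, or by penalising its variation, can be found in \cite{CGPT} and the references therein. The main content of Theorem \ref{thm:loss} is the lower bounds, which hold against all admissible competitors of the stated kind.

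The proof borrows three classical ideas: the multipliers of Zames and Falb \cite{ZF}, the energy method for free boundaries \cite{ADS}, and the counting of sign changes familiar from cyclic feedback systems \cite{MPS}.

The paper is organised as follows. Section \ref{sec:model} describes the model and Section \ref{sec:optim} states the results. In Section \ref{sec:values} we check the assumptions on the parameter values of \cite{ADPV1}, and Section \ref{sec:disc} discusses the limitations. The proofs are given in the Appendix.

\section{Mathematical modelling}\label{sec:model}

\subsection{Mosquito life cycle}

We consider $n\geq1$ aquatic stages with densities $X_1=E$ (the eggs), $X_2,\dots,X_n$, and adult females with density $X_{n+1}=F$. Following \cite{ADPV1}, wild males also have density $F$, and a female mates with a fertile male with probability $F/(F+\gamma M_s)$. Here $M_s$ is the density of sterile adults and $\gamma>0$ is their competitiveness. The parameters are:
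\begin{itemize}
\item the oviposition rate $\beta>0$ and the capacity $K>0$ of the breeding sites;
\item the rate $a_i>0$ at which stage $i$ is left, by death or maturation, and the rate $\tau_i>0$ at which it feeds the next compartment;
\item the competition coefficients $c_i\geq0$ and the adult death rate $\delta_F>0$.
\end{itemize}
The vector $X=(X_1,\dots,X_{n+1})$ solves
\begin{equation}\label{eq:wild}
\left\{\begin{aligned}
E'&=\beta F\Big(1-\frac EK\Big)\frac{F}{F+\gamma M_s}-a_1E,\\
X_i'&=\tau_{i-1}X_{i-1}-(a_i+c_iX_i)X_i,\qquad 2\leq i\leq n,\\
F'&=\tau_nX_n-\delta_FF.
\end{aligned}\right.
\end{equation}
The reduced model of \cite{ADPV1} is the case $n=1$. Their full life cycle, with larval competition and equal sexes, is the case $n=3$, $c_3=0$. We assume that
\[
\mathcal R=\frac{\beta\tau_1\cdots\tau_n}{a_1\cdots a_n\delta_F}>1 .
\]
For $M_s=0$ there is then a positive equilibrium $X^*=(E^*,\dots,F^*)$ with $E^*<K$, and we take $X(0)=X^*$. The system is cooperative in $\{E\leq K\}$, so $0<X_i\leq X_i^*$ for every $M_s\geq0$.

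\subsection{Release of immature sterile males}

The released males pass through $m\geq2$ stages $Z_1,\dots,Z_m$, and only the last one, $M_s=Z_m$, is sexually active. With $u$ the release rate,
\begin{equation}\label{eq:sterile}
Z_1'=u-\kappa_1Z_1,\qquad Z_j'=\sigma_{j-1}Z_{j-1}-\kappa_jZ_j\quad(2\leq j\leq m),\qquad Z(0)=0 .
\end{equation}
The exit rates $\kappa_j$ and the maturation rates $\sigma_j$ are positive, and $\kappa_m=\delta_s$ is the death rate of sterile adults. Releases of pupae correspond to $m=2$. Larger values of $m$ describe further maturation steps, or earlier stages developing in separate containers. The problem studied in \cite{ADPV1} has $m=1$.

\section{The optimisation problem}\label{sec:optim}

We keep the cost and the constraints of \cite{ADPV1}:
\begin{equation}\label{pb}
\min_{u\in\Uad}J(u),\qquad J(u)=\tfrac12\big(E(T)^2+F(T)^2\big),\qquad
\Uad=\Big\{0\leq u\leq\Ub,\ \int_0^Tu\leq C\Big\}.
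\end{equation}
Our assumptions are
\begin{gather}
a_i>\delta_F\quad\text{for }1\leq i\leq n;\tag{H1}\label{H1}\\
\kappa_j>\delta_F/2\quad\text{for all }j,\qquad|\kappa_i-\kappa_j|\geq\delta_F/2\quad\text{for }i\neq j;\tag{H2}\label{H2}\\
X(t)\to0\text{ as }t\to\infty\text{ under the constant release }u\equiv\Ub.\tag{H3}\label{H3}
\end{gather}
By monotonicity, \eqref{H3} is necessary for any control bounded by $\Ub$ to eliminate the population. It holds if
\begin{equation}\label{eq:suff}
\gamma\,\frac{\sigma_1\cdots\sigma_{m-1}}{\kappa_1\cdots\kappa_m}\,\Ub>(\mathcal R-1)F^*.
\end{equation}
Indeed, the fertile mating probability then eventually stays below a constant smaller than $1/\mathcal R$, and \eqref{eq:wild} is dominated by a stable linear system.

\subsection{Structure of the optimal release}

The following result is proved in Appendix \ref{app:A}.

\begin{theorem}\label{thm:main}
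Let $n\geq1$ and $m\geq2$, and assume \eqref{H1}--\eqref{H3}. There is $\ell\geq2$, depending only on $\Ub$ and on the coefficients of \eqref{eq:wild}--\eqref{eq:sterile}, with the following property. If
\begin{equation}\label{eq:long}
C/\Ub\geq3\ell\qquad\text{and}\qquad T\geq C/\Ub+3\ell,
\end{equation}
then problem \eqref{pb} has a unique solution $u^*$. It satisfies $\int_0^Tu^*=C$ and vanishes near $T$. Moreover, there are times $0=t_0<t_1<t_2<\cdots$ converging to a time $t_*$, with $C/\Ub-\ell\leq t_1<t_*\leq C/\Ub+\ell$, such that:
\begin{itemize}
\item[(i)] $u^*=\Ub$ on $(t_{2k},t_{2k+1})$ and $u^*=0$ on $(t_{2k+1},t_{2k+2})$, for every $k\geq0$;
\item[(ii)] there are $0<\vartheta_1<\vartheta_2<1$ such that $\vartheta_1^k\leq t_*-t_k\leq\vartheta_2^k$ for all large $k$;
\item[(iii)] on $(t_*,T-\ell)$, the control $u^*$ is continuous and strictly decreasing, with $0<u^*<\Ub$, and $u^*(t)\,e^{\delta_F(t-t_*)/2}$ lies between two positive constants independent of $C$ and $T$.
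\end{itemize}
\end{theorem}

Thus the optimal control is not bang-bang, it does not have finitely many arcs, and it is not of bounded variation. Notice that \eqref{eq:long} asks for a large stock and for the condition $\Ub T>C$ of \cite{ADPV1} to hold with a fixed margin.

\subsection{The price of a simple protocol}

Let $J^{\rm bb}_N$ be the infimum of $J$ over the admissible controls which equal $\Ub$ on a union of at most $N$ intervals and vanish elsewhere. Let $J^{\rm var}_N$ be its infimum over the admissible controls whose total variation on $[0,T-\ell]$ is at most $N\Ub$. The next result is proved in Appendix \ref{app:B}.

\begin{theorem}\label{thm:loss}
Under the assumptions of Theorem \ref{thm:main}, including \eqref{eq:long}, there are positive constants $b_1,\dots,b_4$, which may depend on $C$ and $T$, such that for all large $N$
\begin{gather}
b_1N^{-2m}\leq J^{\rm bb}_N-J(u^*)\leq b_2N^{-2m},\label{eq:lossbb}\\
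e^{-b_3N}\leq J^{\rm var}_N-J(u^*)\leq e^{-b_4N}.\label{eq:lossvar}
\end{gather}
In particular, for small $\ep$, every $u\in\Uad$ with $J(u)\leq J(u^*)+\ep$ has total variation at least a constant times $\log(1/\ep)$.
\end{theorem}

\section{Parameter values}\label{sec:values}

In our notation, the values chosen in \cite[Table 1]{ADPV1} are $n=1$, $\gamma=1$ and, per day,
\[
\beta=10,\qquad a_1=0.08,\qquad\tau_1=0.005,\qquad\delta_F=0.04,\qquad\delta_s=0.12 .
\]
Hence $\mathcal R=15.625$ and \eqref{H1} holds. For releases of pupae, \eqref{H2} holds for every $\kappa_1\geq0.14$, so for every mean pupal duration of at most seven days. The duration quoted in \cite{ADPV1} is one to three days. Condition \eqref{eq:suff} reads $(\sigma_1/\kappa_1)\Ub>1.755\,F^*$. For their value $F^*=5106$, a capacity of $9000$ emerging males per day is therefore enough.

The simulations of \cite{ADPV1} concern adults, a horizon of one week and $\Ub\leq1500$. They lie outside our assumptions, and Theorem \ref{thm:main} does not contradict them.

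\section{Discussion and conclusion}\label{sec:disc}

Existence, use of the whole stock and inactivity near the final time all survive the introduction of immature sterile stages. A description by finitely many arcs does not, for long campaigns satisfying \eqref{H1}--\eqref{H3}. The obstruction is a count of sign changes. Each sterile stage forces one more sign change on the difference between the optimal rate and the singular rate, whereas the optimality conditions leave room for only one in total (Lemma \ref{lem:count}). This count gives no obstruction when $m=1$.

Theorem \ref{thm:loss} shows that the two ways of simplifying the protocol have very different prices. Cutting off the accumulating switches costs exponentially little. Forbidding intermediate release rates costs a power of $N$.

Several limitations should be kept in mind. We do not estimate $\ell$, and we do not describe $u^*$ on $(T-\ell,T)$ beyond its vanishing near $T$. For this reason the upper bound in \eqref{eq:lossvar} counts only the variation on $[0,T-\ell]$. We do not know whether the separation condition in \eqref{H2} can be removed. Finally, the switches occur when the wild population is already small. At such densities an Allee effect, or unequal male and female mortalities, may matter, and like the control problem of \cite{ADPV1} ours includes neither.

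\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:A}

Set $\mu=\delta_F$, $\rho=\mu/2$, $t_c=C/\Ub$ and $D=d/dt$. Unless stated otherwise, the constants $c>0$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\Ub$ and on the coefficients. We assume throughout that $t_c$ and $T-t_c$ exceed such a constant, which will be enlarged finitely many times.

Multiplying $u$, $C$, $\Ub$ by a common constant does not change $t_c$. After rescaling the $Z_j$ as well, we may assume that
\[
Z_{j-1}=(D+\kappa_j)Z_j\quad(1\leq j\leq m),\qquad Z_0=u,\qquad Z_m=S:=\gamma M_s .
\]
All the $Z_j$ are nonnegative and $O(1)$. We introduce
\[
\cL=\prod_j(D+\kappa_j),\qquad\cL^*=\prod_j(\kappa_j-D),\qquad\widetilde\cL=\prod_j(D+\kappa_j-\rho),
\]
and the positive numbers $\Pi=\prod_j\kappa_j$, $\widetilde\Pi=\prod_j(\kappa_j-\rho)$ and $\kappa=\min_j\kappa_j$. Then $\cL S=u$ and $S=G*u$, where $G$ is the convolution on $[0,\infty)$ of the functions $e^{-\kappa_jt}$. As the $\kappa_j$ are distinct,
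\begin{equation}\label{eq:G}
G(r)\asymp\min\{1,r\}^{m-1}e^{-\kappa r},\qquad G'\geq-\kappa_mG .
\end{equation}
Finally, we put $Y=F+S$ and $\theta=F/Y$.

\paragraph{Existence and first order optimality conditions.}
The set $\Uad$ is weak-star compact. Weak-star convergence of controls implies uniform convergence of $S$, hence of $X$. So an optimal control exists.

For any control, $x=e^{\mu t}X$ solves
\begin{equation}\label{eq:x}
\left\{\begin{aligned}
x_1'&=\beta(1-E/K)\,\theta\,x_{n+1}-(a_1-\mu)x_1,\\
x_i'&=\tau_{i-1}x_{i-1}-(a_i-\mu+c_iX_i)x_i,\qquad2\leq i\leq n,\\
x_{n+1}'&=\tau_nx_n .
\end{aligned}\right.
\end{equation}
Let $\mathcal A(t)$ be the Jacobian matrix of \eqref{eq:wild} with respect to $X$. Its off-diagonal entries are nonnegative. We define the normalised adjoint state by $-\pi'=(\mathcal A+\mu)^{\top}\pi$ and $\pi(T)=(E(T)/F(T),0,\dots,0,1)$, that is,
\begin{equation}\label{eq:pi}
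\left\{\begin{aligned}
-\pi_1'&=\tau_1\pi_2-(a_1-\mu+\beta F\theta/K)\pi_1,\\
-\pi_i'&=\tau_i\pi_{i+1}-(a_i-\mu+2c_iX_i)\pi_i,\qquad2\leq i\leq n,\\
-\pi_{n+1}'&=\beta(1-E/K)\,\theta(2-\theta)\,\pi_1 .
\end{aligned}\right.
\end{equation}
Then $\pi\geq0$ and $\pi_1>0$ on $[0,T]$. The derivative of the birth term with respect to $S$ is $-\beta(1-E/K)\theta^2$. Therefore
\begin{equation}\label{eq:dJ}
dJ(u)v=-\alpha\int_0^T\psi v,\qquad\alpha=F(T)e^{-\mu T},
\end{equation}
where
\[
\psi(t)=\int_t^TG(r-t)h(r)\,dr,\qquad h=\frac q{Y^2},\qquad q=\beta\Big(1-\frac EK\Big)\pi_1x_{n+1}^2e^{-\mu t}.
\]
We have $\cL^*\psi=h$. Since $S\in W^{m,\infty}$, the equations give $X,\pi,q\in W^{m+1,\infty}$, and so $\psi\in W^{2m,\infty}$.

An optimal control $u^*$ maximises $v\mapsto\int\psi v$ on $\Uad$. Hence there is $\lambda\geq0$ with $\lambda(C-\int u^*)=0$ and
\begin{equation}\label{eq:pmp}
u^*=\Ub\ \text{ on }\{\psi>\lambda\},\qquad u^*=0\ \text{ on }\{\psi<\lambda\}.
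\end{equation}
We now argue as in \cite{ADPV1}. Since $\psi>0$ on $[0,T)$ and $\Ub T>C$, we have $\lambda>0$. Thus $\int u^*=C$, and $u^*=0$ near $T$ because $\psi(T)=0$.

\paragraph{Size of the optimal trajectory.}

\begin{lemma}\label{lem:ric}
There is $\eta>0$ such that, if $S(t)\geq S_0e^{-\rho(t-t')}$ on $[t',T]$ and $|X(t')|\leq\eta S_0$, then $|X(t)|\lesssim|X(t')|e^{-\mu(t-t')}$ on $[t',T]$.
\end{lemma}

\begin{proof}
Let $w_{n+1}=1$ and $w_i=\tau_iw_{i+1}/(a_i-\mu)$. These numbers are positive by \eqref{H1}, and $(w\cdot X)'\leq-\mu\,w\cdot X+w_1\beta F^2/S$. So $W=e^{\mu(t-t')}w\cdot X$ satisfies $W'\leq(w_1\beta/S_0)e^{-\rho(t-t')}W^2$. It follows that $W\leq2W(t')$ if $W(t')\leq\rho S_0/(2w_1\beta)$.
\end{proof}

Consider the control $\Ub\min\{1,e^{-\rho(t-t')}\}$ with $t'\geq1$. It satisfies the first hypothesis of the lemma with $S_0=\Ub\int_0^1G$. By \eqref{H3} it satisfies the second for a fixed large $t'$. It is admissible when $t_c\geq t'+1/\rho$. Consequently every optimal control satisfies
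\begin{equation}\label{eq:FT}
F(T)\lesssim e^{-\mu T}.
\end{equation}

\begin{lemma}\label{lem:adj}
For any admissible control satisfying \eqref{eq:FT}, we have on $[0,T]$
\[
|x|\lesssim1,\qquad x_{n+1}\asymp1,\qquad\int_0^T\theta\lesssim1,\qquad|\pi|\lesssim1\leq\pi_{n+1},\qquad q\lesssim e^{-\mu t}.
\]
On $[0,T-1]$ we also have $\pi_1\asymp1$ and $q\asymp e^{-\mu t}$.
\end{lemma}

\begin{proof}
The function $x_{n+1}$ increases from $F^*$ to a bounded value. By \eqref{H1} and \eqref{eq:x}, $x_1,\dots,x_n$ are then bounded. Integrating the equations \eqref{eq:x} from the last to the first bounds successively $\int x_n,\dots,\int x_1$ and $\int\theta$. In the last step we use $E\leq E^*<K$.

The function $\pi_{n+1}$ decreases to $1$, and $\pi_1(T)\lesssim1$. By \eqref{H1} and \eqref{eq:pi}, $\pi_i\lesssim\pi_{n+1}$ for $i=n,\dots,1$. Thus $-\pi_{n+1}'\lesssim\theta\pi_{n+1}$, and Gronwall's lemma bounds $\pi_{n+1}$. Finally, the coefficients in \eqref{eq:pi} are bounded. Starting from $\pi_{n+1}\geq1$, $n$ successive backward integrations over intervals of length $1/n$ give $\pi_1\gtrsim1$ on $[0,T-1]$.
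\end{proof}

From now on we consider an arbitrary optimal control $u^*$, and we set
\[
\omega(t)=\min\{1,e^{-\rho(t-t_c)}\}.
\]

\begin{lemma}\label{lem:size}
We have $\lambda\asymp e^{-\mu t_c}$, and $\psi>\lambda$ on $[0,t_c-\ell_0]$ for a constant $\ell_0$. Moreover, $Y\asymp\omega$ and $Z_1,\dots,Z_m\lesssim\omega$ on $[0,T]$; $S\asymp\omega$ on $[t_c/2,T]$; and $|\psi^{(j)}|\lesssim\lambda$ on $[t_c,T]$ for $0\leq j<m$.
\end{lemma}

\begin{proof}
Write $\lambda=e^{-\mu t_\lambda}$.

\emph{Step 1: lower bound on $\psi$.} Since $Y\lesssim1$, we have $\psi\gtrsim e^{-\mu t}$ on $[0,T-2]$. So there is a constant $\ell'$ such that $\psi>\lambda$, and hence $u^*=\Ub$, for $0\leq t\leq\min\{t_\lambda-\ell',T-2\}$. As $\int u^*=\Ub t_c$ and $t_c<T-2$, this gives $t_\lambda\leq t_c+\ell'$.

\emph{Step 2: upper bound on $\psi$.} With $k=\max\{\mu,\kappa_m\}$ we have $Y'\geq-kY$, and \eqref{eq:G} gives $\psi'\leq k\psi$. Extend $h$ and $\psi$ by zero after $T$. For $R\geq1$ and $r\geq2R$ we have $G(r)\lesssim e^{-\kappa R}G(r-R)$, whence
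\begin{equation}\label{eq:tail}
\psi(t)\lesssim\int_t^{t+2R}h+e^{-\kappa R}\psi(t+R),
\end{equation}
with a constant independent of $R$.

Let $t\geq1$, and let $t'$ maximise $\psi$ on $[t,T]$. Suppose that $\psi(t')>e^k\lambda$. Then $u^*=\Ub$ on $[t'-1,t']$, so $Y(t')\gtrsim1$, and $h\lesssim e^{4kR}e^{-\mu t}$ on $[t',t'+2R]$. For a fixed large $R$, the last term of \eqref{eq:tail} at $t'$ is absorbed by the left-hand side, and $\psi(t')\lesssim e^{-\mu t}$. In all cases,
\[
\psi(t)\lesssim\lambda+e^{-\mu t}\qquad(t\geq1).
\]
For $4\leq t\leq T$ we have $h\gtrsim e^{-\mu t}/Y(t)^2$ on $[t-2,t-1]$, so $\psi(t-3)\gtrsim e^{-\mu t}/Y(t)^2$. For $t\leq4$ we have $Y\geq F\gtrsim1$. Therefore
\begin{equation}\label{eq:Ylow}
Y\gtrsim\min\{1,e^{-\rho(t-t_\lambda)}\}\quad\text{and}\quad h\lesssim\lambda+e^{-\mu t}\qquad\text{on }[0,T].
\end{equation}

\emph{Step 3: upper bound on the $Z_j$.} Let $\cZ=\sum_{j=1}^md_jZ_j$, with $d_1=1$ and $d_{j+1}=(\kappa_j-\rho)d_j>0$. Then $\cZ'\leq u^*-\rho\cZ$. By \eqref{eq:sterile}, $S\geq c_R\cZ(t)$ on $[t+1/R,t+2R]\cap[0,T]$, for some $c_R>0$. For $t\geq t_+:=\max\{t_\lambda,1\}$, Step 2 and \eqref{eq:tail} give
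\[
\psi(t)\lesssim\frac\lambda R+\frac{R\,e^{-\mu t}}{c_R^2\,\cZ(t)^2}+e^{-\kappa R}\lambda .
\]
Fix $R$ large. Wherever $e^{\rho(t-t_+)}\cZ$ exceeds a suitable constant, we get $\psi<\lambda$ and $u^*=0$, so this function is nonincreasing there. It is bounded at $t_+$, and hence $\cZ\lesssim e^{-\rho(t-t_+)}$ on $[t_+,T]$. It follows that
\[
\int_{t_+}^Tu^*\leq Z_1(T)+\kappa_1\int_{t_+}^TZ_1\lesssim1,
\]
so $t_c\leq t_++O(1)$. Since $t_c$ is large, $t_+=t_\lambda$, and with Step 1 we obtain $t_\lambda=t_c+O(1)$.

This proves the assertions on $\lambda$, $\ell_0$, $Y$ and $Z_j$. The one on $S$ follows because $F/\omega\lesssim e^{-\mu t_c/2}$ on $[t_c/2,T]$. The last one follows from \eqref{eq:Ylow} and $\psi^{(j)}(t)=(-1)^j\int_t^TG^{(j)}(r-t)h(r)\,dr$, valid for $j<m$.
\end{proof}

\paragraph{The singular release rate.}
We introduce the switching function $\varphi$ and reference densities
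\[
\varphi=1-\frac\psi\lambda,\qquad\bar Y=\sqrt{\frac q{\Pi\lambda}},\qquad\bar Z_m=\bar Y-F,\qquad\bar Z_{j-1}=(D+\kappa_j)\bar Z_j,\qquad\bar u=\bar Z_0 .
\]
Let $z_j=Z_j-\bar Z_j$ and $z=z_m=Y-\bar Y$. Then
\begin{equation}\label{eq:sys}
\cL z=z_0=u^*-\bar u,\qquad\cL^*\varphi=\Pi\Big(1-\frac{\bar Y^2}{Y^2}\Big)=bz,\qquad b=\Pi\,\frac{Y+\bar Y}{Y^2}>0 .
\end{equation}
By \eqref{eq:pmp}, $u^*=\Ub$ where $\varphi<0$ and $u^*=0$ where $\varphi>0$. In particular,
\begin{equation}\label{eq:diss}
\varphi\,\cL z\leq-\min\{\bar u,\Ub-\bar u\}\,|\varphi| .
\end{equation}

\begin{lemma}\label{lem:slow}
Let $A=e^{\rho(t-t_c)}\bar Z_m$ and $A_0=e^{\rho(t-t_c)}\bar Y$. For every small $\ep>0$ there is $\ell_\ep\geq1$ such that, if $t_c\geq\ell_\ep$, then on $I_\ep=[3t_c/4,T-\ell_\ep]$
\[
A\asymp1,\qquad|A-A_0|\leq\ep,\qquad|A^{(j)}|\leq\ep\quad(1\leq j\leq m+1).
\]
The constants in $A\asymp1$ do not depend on $\ep$.
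\end{lemma}

\begin{proof}
We work on $[t_c/2,T]$, where $F/Y^2\lesssim\ep_1:=e^{-\mu t_c/2}$. By Lemma \ref{lem:size}, $S^{(j)}=O(Y)$ for $j<m$, and $S^{(m)}=O(1)$. Suppose that $X^{(i)}=O(e^{-\mu t})$ for all $i\leq j$, where $j\leq m$. In the derivatives of $\theta=F/Y$ of order at most $m$, the factor $S^{(m)}$ appears only in the term $-FS^{(m)}/Y^2$. Hence $\theta^{(i)}=O(F/Y^2)=O(\ep_1)$ for $i\leq j$. Differentiating \eqref{eq:wild} $j$ times gives $X^{(j+1)}=O(e^{-\mu t})$. By induction, $X^{(j)}=O(e^{-\mu t})$ for $j\leq m+1$ and $\theta^{(j)}=O(\ep_1)$ for $j\leq m$. The derivatives of $x$ and $\pi$ up to order $m+1$ are then bounded.

Thus, up to remainders which are $O(\ep_1)$ in $W^{m,\infty}$, \eqref{eq:x} and \eqref{eq:pi} are the triangular systems with constant coefficients obtained by setting $\theta=0$ and $c_i=0$. By \eqref{H1}, $(x_1,\dots,x_n)$ solves a system which is exponentially stable forward in time, with forcing $O(\ep_1)$. Likewise $\pi_{n+1}'=O(\ep_1)$, and $(\pi_1',\dots,\pi_n')$ solves a system which is exponentially stable backward in time, with forcing $O(\ep_1)$. Using the equations and their derivatives, we find that all derivatives of $x$ and $\pi$ of orders $1$ to $m+1$ are
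\[
O\big(\ep_1+e^{-c(t-t_c/2)}+e^{-c(T-t)}\big).
\]
The lemma now follows from Lemmas \ref{lem:adj} and \ref{lem:size}, since
\[
A_0=\Big(\frac{\beta(1-E/K)\pi_1}{\Pi\lambda e^{\mu t_c}}\Big)^{1/2}x_{n+1},\qquad A_0-A=e^{-\rho(t+t_c)}x_{n+1}.\qedhere
\]
\end{proof}

We have $e^{\rho(t-t_c)}\bar Z_j=\prod_{i>j}(D+\kappa_i-\rho)A$, and $\kappa_i>\rho$. For small $\ep$ we deduce that, on $I_\ep$,
\begin{equation}\label{eq:ubar}
\bar Z_j\asymp e^{-\rho(t-t_c)}\quad(0\leq j\leq m),\qquad\bar u\text{ is Lipschitz and strictly decreasing.}
\end{equation}
The $Z_j$ are bounded. So there is a constant $\ell_1\geq\ell_0$ such that $t_a=t_c-\ell_1$ satisfies, for every optimal control,
\begin{equation}\label{eq:ta}
\varphi<0\text{ on }[0,t_a],\qquad z_j(t_a)<0\quad(0\leq j\leq m).
\end{equation}

\paragraph{The optimal control has a singular arc.}
We call a time \emph{singular} if $\varphi^{(j)}=z^{(j)}=0$ there for all $0\leq j<m$. For $f,g\in W^{m,\infty}$, integration by parts gives
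\begin{equation}\label{eq:green}
\int_{t'}^{t''}(g\,\cL^*f-f\,\cL g)=\Big[\sum_{i+j\leq m-1}\gamma_{ij}f^{(i)}g^{(j)}\Big]_{t'}^{t''},
\end{equation}
with constant coefficients $\gamma_{ij}$. The next lemma says that a solution of small energy vanishes identically away from the ends of its interval.

\begin{lemma}\label{lem:core}
Let $f,g\in W^{m,\infty}(t',t'')$ satisfy $\cL^*f=\hat bg$ and $f\cL g\leq-c_0|f|$, where $0<c_0\leq\hat b\leq1/c_0$. Suppose that $\int_{t'}^{t''}(g^2+|f|)\leq\mathcal E$, with $0<\mathcal E\leq1$. Then $f=g=0$ at all points at distance more than $\Lambda\,\mathcal E^{1/(2m+1)}$ from $t'$ and $t''$, where $\Lambda$ depends only on $c_0$ and $\cL$.
\end{lemma}

\begin{proof}
The constants in this proof depend on $c_0$ and $\cL$. Let $d=\mathcal E^{1/(2m+1)}$ and assume $t''-t'>2d$. Let $\Delta$ be the union of the two end intervals of length $d$. Denote by $\mathcal E_\Delta$ and $\mathcal E_{\rm in}$ the integrals of $g^2+|f|$ over $\Delta$ and over its complement. Choose $\chi\in C_c^\infty(t',t'')$ with $\chi\geq0$, $\chi=1$ outside $\Delta$, and $|\chi^{(j)}|\lesssim d^{-j}$ for $j\leq m$. Then
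\[
c_0\mathcal E_{\rm in}\leq\int\chi\,(g\cL^*f-f\cL g)=\int g\,\big(\chi\cL^*f-\cL^*(\chi f)\big)
\lesssim\|g\|_{L^2(\Delta)}\sum_{i<m}d^{\,i-m}\|f^{(i)}\|_{L^2(\Delta)} .
\]
On an interval of length $d\leq1$, rescaling and the usual interpolation inequality give
\[
\sum_{i<m}d^{\,i}\|f^{(i)}\|_{L^2}\lesssim d^m\|\cL^*f\|_{L^2}+d^{-1/2}\|f\|_{L^1}.
\]
Hence $\mathcal E_{\rm in}\lesssim\mathcal E_\Delta+d^{-m-1/2}\mathcal E_\Delta^{3/2}\leq2\mathcal E_\Delta$. Since $\mathcal E_{\rm in}+\mathcal E_\Delta\leq\mathcal E$, we get $\mathcal E_{\rm in}\leq\vartheta\mathcal E$ for a constant $\vartheta<1$. We repeat the argument on the inner interval with the bound $\vartheta\mathcal E$, and so on. The energies tend to zero, and the total length removed at each end is $\sum_{k\geq0}(\vartheta^k\mathcal E)^{1/(2m+1)}$.
\end{proof}

\begin{lemma}\label{lem:sing}
There are constants $\ell_2$ and $\ep>0$ such that every interval of length $\ell_2$ contained in $[t_c+\ell_2,T-\ell_\ep]$ contains a singular time.
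\end{lemma}

\begin{proof}
Take $\ell_2$ so large that $\bar u\leq\Ub/2$ on $[t_c+\ell_2,T-\ell_\ep]$, and take $\ep\leq\ell_2^{-2}$. The constants below do not depend on $\ell_2$ or $\ep$. On the given interval $I=[t',t'+\ell_2]$, set
\[
y=e^{\rho(t-t_c)}z/A_0(t'),\qquad\cN(y)=1-(1+y)^{-2}.
\]
By Lemmas \ref{lem:size} and \ref{lem:slow}, $y$, $\varphi$ and their derivatives of order less than $m$ are bounded. Also $Y/\bar Y\asymp1$ and $Y/\bar Y=1+y+O(\ep\ell_2)$. For large $\ell_2$ we therefore have $1+y\asymp1$, and \eqref{eq:sys}, \eqref{eq:diss}, \eqref{eq:ubar} give
\begin{equation}\label{eq:resc}
\cL^*\varphi=\Pi\,\cN(y)+O(\ep\ell_2),\qquad\varphi\,\widetilde\cL y\leq-c|\varphi| .
\end{equation}
The operators $\cL^*$ and $\widetilde\cL$ are not adjoint to each other. We compensate with a multiplier of Zames--Falb type. We have the partial fraction decomposition
\[
\prod_j\frac{\zeta+\kappa_j-\rho}{\zeta+\kappa_j}=1-\sum_j\frac{r_j\kappa_j}{\zeta+\kappa_j},\qquad
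r_j=\frac\rho{\kappa_j}\prod_{i\neq j}\Big(1-\frac\rho{\kappa_i-\kappa_j}\Big).
\]
By \eqref{H2}, $r_j\geq0$. Taking $\zeta=0$ gives $1-\sum_jr_j=\widetilde\Pi/\Pi>0$. Define
\[
y_j'=\kappa_j(y-y_j),\qquad y_j(t')=0,\qquad\xi=y-\sum_jr_jy_j .
\]
Then $\cL\xi=\widetilde\cL y$, and the derivatives of $\xi$ of order less than $m$ are bounded. From \eqref{eq:green} with $f=\varphi$, $g=\xi$, and from \eqref{eq:resc},
\[
\Pi\int_I\xi\,\cN(y)+c\int_I|\varphi|\leq O(1+\ep\ell_2^2)=O(1).
\]
Each $y_j$ stays in the convex hull of $0$ and the values of $y$, hence in a fixed compact subset of $(-1,\infty)$. As $\cN$ is increasing,
\[
\int_I(y-y_j)\cN(y)\geq\int_I(y-y_j)\cN(y_j)=\frac1{\kappa_j}\int_Iy_j'\,\cN(y_j)=O(1).
\]
Now $\xi=(\widetilde\Pi/\Pi)y+\sum_jr_j(y-y_j)$ and $y\,\cN(y)\gtrsim y^2$. We conclude that $\int_I(y^2+|\varphi|)\lesssim1$.

Some subinterval $[t'',t''+1]$ of $I$ thus carries an energy $O(1/\ell_2)$. On it, $f=\varphi$ and $g=e^{\rho(t''-t_c)}z$ satisfy the hypotheses of Lemma \ref{lem:core} with $c_0\gtrsim1$ and $\mathcal E=O(1/\ell_2)$. If $\ell_2$ is large, they vanish near its midpoint.
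\end{proof}

We fix $\ell_2$ and $\ep$. Let $t_*$ be the first singular time after $t_a$. By \eqref{eq:ta} and Lemma \ref{lem:sing}, $t_a<t_*\leq t_c+2\ell_2$. We claim that
\begin{equation}\label{eq:inside}
0<\bar u(t_*)<\Ub .
\end{equation}
Otherwise, \eqref{eq:ubar} would give $z_0\leq0$ on $(t_a,t_*)$. The function $e^{\kappa_1t}z_1$ would then be nonincreasing, negative at $t_a$ and zero at $t_*$, which is impossible.

Lemma \ref{lem:sing} also provides a singular time $t''\in[T-\ell_\ep-\ell_2,T-\ell_\ep]$. On $[t_*,t'']$ we have $0<\bar u<\Ub$, and \eqref{eq:green} gives $\int_{t_*}^{t''}(bz^2-\varphi\cL z)=0$. By \eqref{eq:diss},
\begin{equation}\label{eq:arc}
\varphi=z=0\quad\text{and}\quad u^*=\bar u\qquad\text{on }[t_*,T-\ell_\ep-\ell_2].
\end{equation}
Together with \eqref{eq:ubar} and \eqref{eq:inside}, this proves (iii).

\paragraph{Uniqueness and quadratic growth.}

\begin{lemma}\label{lem:growth}
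The optimal control is unique. There is $c'>0$, which may depend on $C$ and $T$, such that
\[
J(u)-J(u^*)\geq c'\,\|G*(u-u^*)\|_{L^2(0,T)}^2\qquad\text{for all }u\in\Uad .
\]
\end{lemma}

\begin{proof}
In this proof only $c'$ and $c''$ may depend on $C$ and $T$. Let $v=u-u^*$, $V=G*v$, $d=\|v\|_{L^1(0,t_a)}$ and $\mathcal J(s)=J(u^*+sv)$. By Lemmas \ref{lem:adj} and \ref{lem:size}, there is a constant $c_0>0$ such that every optimal control satisfies
\begin{equation}\label{eq:seg}
S\geq c_0\,\omega\ \text{ on }[t_a,T],\qquad|X(t_a)|\leq e^{-\mu t_a}/c_0,
\end{equation}
even with $2c_0$ in place of $c_0$. Assume for the moment that $u^*+sv$ satisfies \eqref{eq:seg} for every $s\in[0,1]$. As $t_a$ is large, Lemma \ref{lem:ric} gives \eqref{eq:FT} for these controls. So Lemma \ref{lem:adj} applies to them, and $\int_{t_a}^T\theta\lesssim e^{-\mu t_a}$.

Fix $s$, evaluate all quantities at $u^*+sv$, and denote $\partial_s$ by a dot. Differentiating \eqref{eq:wild} twice and using the adjoint state, we get
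\[
\mathcal J''(s)=\dot E(T)^2+\dot F(T)^2+\alpha\int_0^Te^{\mu t}\Big(\pi_1\mathcal B-2\sum_{i=2}^nc_i\pi_i\dot X_i^2\Big)dt,
\]
where $\mathcal B$ is the Hessian form of the birth term:
\[
\mathcal B=2\beta\Big(1-\frac EK\Big)\frac{(FV-S\dot F)^2}{Y^3}-\frac{2\beta}K\,\dot E\,\big(\theta(2-\theta)\dot F-\theta^2V\big).
\]
Put $\zeta=V/Y$ and $Q=\int_0^T\pi_1\theta\zeta^2$. After multiplication by $e^{\mu t}$, the first term of $\mathcal B$ is comparable to $\theta\big(\zeta-(1-\theta)\dot x_{n+1}/x_{n+1}\big)^2$, and the second is $O\big(\theta|\dot x_1|(|\dot x_{n+1}|+|\zeta|)\big)$. By Young's inequality and $\pi_1\lesssim\pi_{n+1}$,
\begin{equation}\label{eq:second}
\frac{\mathcal J''(s)}\alpha\geq cQ-O\Big(\int_0^T(\theta+e^{-\mu t})\sum_{i=1}^{n+1}\pi_i\dot x_i^2\,dt\Big).
\end{equation}

Let $\Phi(t,r)\geq0$ be the first column of the transition matrix of $\mathcal A+\mu$. Then
\[
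|\dot x_i(t)|\lesssim\int_0^t\Phi_i(t,r)\,\theta(r)|\zeta(r)|\,dr,\qquad\sum_i\pi_i(t)\Phi_i(t,r)=\pi_1(r).
\]
With the weights $w$ of Lemma \ref{lem:ric} we have $\partial_t(w\cdot\Phi)\leq2w_1\beta\theta\,w\cdot\Phi$, so $|\Phi|\lesssim1$. We split the integral at $t_a$. On $[0,t_a]$ we use $|V|\lesssim d$, and on the rest the Cauchy--Schwarz inequality. This gives
\[
\pi_i(t)\dot x_i(t)^2\lesssim c''d^2+Q\int_{t_a}^T\theta\lesssim c''d^2+e^{-\mu t_a}Q .
\]
Since $\int_0^T(\theta+e^{-\mu t})\lesssim1$ and $t_a$ is large, the term in $Q$ is absorbed in \eqref{eq:second}. For fixed $T$, the weight $\alpha\pi_1\theta/Y^2$ is bounded below, uniformly in the control. Hence $\mathcal J''(s)\geq c'\|V\|_{L^2}^2-c''d^2$.

Next, $\int v\leq0$ and $\varphi v\geq0$, so \eqref{eq:dJ} and \eqref{eq:ta} give $\mathcal J'(0)\geq\alpha\lambda\int\varphi v\geq c'd$. By Taylor's formula,
\begin{equation}\label{eq:local}
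J(u)-J(u^*)\geq c'd-c''d^2+c'\|V\|_{L^2}^2 .
\end{equation}

If $u$ is another optimal control, both controls equal $\Ub$ on $[0,t_a]$. Then $d=0$ and \eqref{eq:seg} holds on the segment, so \eqref{eq:local} gives $V=0$ and $u=u^*$. By uniqueness and compactness, every minimising sequence converges weak-star to $u^*$. So if $J(u)-J(u^*)$ is small, then $\|V\|_\infty$ and $d=-\int_0^{t_a}v$ are small. In this case \eqref{eq:seg} again holds on the segment, and \eqref{eq:local} gives the claimed inequality. For the remaining controls it holds because $V$ is bounded.
\end{proof}

\paragraph{Counting sign changes.}
Set $\varphi_0=\varphi$ and $\varphi_j=(\kappa_j-D)\varphi_{j-1}$, so that $\varphi_m=bz$. The function $\varphi$ is of class $C^{2m-1}$. At an accumulation point of its zeros, all its derivatives up to that order vanish, and by \eqref{eq:sys} such a point is singular. Hence $\varphi$ has finitely many zeros in $[t_a,t']$ for every $t'<t_*$. Outside these zeros, $u^*$ and $z_0$ are defined pointwise by \eqref{eq:pmp}.

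The following lemma excludes the sign pattern of a direct arrival on the singular arc.

\begin{lemma}\label{lem:count}
There is no $t'\in(t_a,t_*)$ at which $\varphi_{j-1}\varphi_j>0$ and $z_{j-1}z_j<0$ for all $1\leq j\leq m$.
\end{lemma}

\begin{proof}
Suppose that $t'$ is such a time. For a function $f$, let $\alt(f)$ be the supremum of the integers $k$ for which there are $t_a\leq s_1<\dots<s_k\leq t'$ with $(-1)^if(s_i)>0$ for all $i$. For $f=z_0$ we only use points where $\varphi\neq0$. We have $1\leq\alt(\varphi)<\infty$.

We use the following form of Rolle's theorem. Let $g=(D+a)f$ with $a\in\mathbb R$ and $f(t')g(t')<0$, and let $s_1<\dots<s_k$ be as above. Then there are $t_a<s_1'<\dots<s_k'\leq t'$ with $(-1)^ig(s_i')<0$. Indeed, $(e^{at}f)'=e^{at}g$, so for $i<k$ the suitable points $s_i'$ form a set of positive measure in $(s_i,s_{i+1})$. If $f(t')$ and $f(s_k)$ have opposite signs, we find $s_k'\in(s_k,t')$ in the same way. Otherwise we take $s_k'=t'$.

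With $f=\varphi_{j-1}$ and $g=-\varphi_j$, this gives $\alt(\varphi_j)\geq\alt(\varphi_{j-1})$. Hence $\alt(z_m)=\alt(\varphi_m)\geq\alt(\varphi)$. With $f=z_j$ and $g=z_{j-1}$, we may add the point $t_a$ in front of the $s_i'$, by \eqref{eq:ta}. So $\alt(z_{j-1})\geq\alt(z_j)+1$, and altogether
\[
\alt(z_0)\geq\alt(\varphi)+m .
\]

Conversely, let $s_1<\dots<s_k$ be an alternating sequence for $z_0=u^*-\bar u$, with $k\geq2$. As $z_0(s_2)>0$, we have $\bar u(s_2)<\Ub$. By \eqref{eq:ubar}, $0<\bar u<\Ub$ on $[s_2,t']$, so $z_0$ and $\varphi$ have opposite signs there. Thus $s_2,\dots,s_k$ is an alternating sequence for $\varphi$, and
\[
\alt(z_0)\leq\alt(\varphi)+1 .
\]
The two inequalities contradict $m\geq2$.
\end{proof}

\paragraph{Structure of the control.}
From here to the end of the paper, all constants may depend on $C$ and $T$.

\begin{lemma}\label{lem:scales}
There is $c_*\in(0,1/2)$ such that, for all small $r>0$:
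\begin{itemize}
\item[(a)] each of the sets $\{u^*=\Ub\}$ and $\{u^*=0\}$ has measure at least $c_*r$ in $[t_*-r,t_*]$;
\item[(b)] the number of zeros of $\varphi$ in $[t_*-r,t_*-r/2]$ is bounded independently of $r$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:inside}, in a left neighbourhood of $t_*$ we have $|z_0|\asymp1$ almost everywhere, with $z_0>0$ where $u^*=\Ub$ and $z_0<0$ where $u^*=0$. Since $t_*$ is singular,
\[
z_j(t)=-\int_t^{t_*}e^{\kappa_j(s-t)}z_{j-1}(s)\,ds,\qquad\varphi_{j-1}(t)=\int_t^{t_*}e^{-\kappa_j(s-t)}\varphi_j(s)\,ds .
\]
Recall that $\varphi_m=bz_m$. So the $k$-th of the $2m$ functions
\begin{equation}\label{eq:list}
-z_1,\ z_2,\ \dots,\ (-1)^mz_m,\ (-1)^m\varphi_{m-1},\ \dots,\ (-1)^m\varphi_0
\end{equation}
has the form $\int_t^{t_*}\Gamma_k(t,s)z_0(s)\,ds$, with a positive kernel $\Gamma_k(t,s)\asymp(s-t)^{k-1}$. In particular, on $[t_*-r,t_*]$,
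\begin{equation}\label{eq:jets}
|z^{(j)}|\lesssim r^{m-j},\qquad|\varphi^{(j)}|\lesssim r^{2m-j}\qquad(0\leq j\leq m).
\end{equation}

(a) Suppose that, for a sign $\varsigma=\pm1$, the set $\{\varsigma z_0<0\}$ has measure less than $c_*r$ in $[t_*-r,t_*]$. Choose $t'\in[t_*-r,t_*-r/2]$ with $\varphi(t')\neq0$ and $\varsigma z_0(t')>0$. If $c_*$ is small enough, then for every $k$
\[
\varsigma\int_{t'}^{t_*}\Gamma_k(t',s)z_0(s)\,ds\geq cr^k-O(c_*r^k)>0 .
\]
So $z_0$ and all the functions \eqref{eq:list} have the sign $\varsigma$ at $t'$. This contradicts Lemma \ref{lem:count}.

(b) Let $t=t_*-r$ and $\mathcal E=\int_t^{t_*}(z^2+|\varphi|)$. We apply Lemma \ref{lem:core} on $[t_*-r,t_*+r]$, using \eqref{eq:diss}, \eqref{eq:inside} and \eqref{eq:arc}. There is no singular time in $[t,t_*)$, so $\mathcal E\gtrsim r^{2m+1}$. On the other hand, \eqref{eq:green} on $[t,t_*]$ and \eqref{eq:jets} give
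\[
\mathcal E\lesssim\sum_{i<m}|\varphi^{(i)}(t)|\,r^{i+1}.
\]
Thus $|\varphi^{(i)}(t)|\gtrsim r^{2m-i}$ for some $i<m$. By \eqref{eq:jets}, this derivative does not vanish on $[t,t+cr]$ for a small constant $c$. By Rolle's theorem, $\varphi$ has at most $m-1$ zeros in that interval. This holds for every small $r$, and a bounded number of such intervals covers $[t_*-r,t_*-r/2]$.
\end{proof}

Let $t_1<t_2<\cdots$ be the times in $(t_a,t_*)$ at which $\varphi$ changes sign. By (a) there are infinitely many, and they can accumulate only at $t_*$. With \eqref{eq:ta}, this proves (i). For large $k$, (a) gives $t_*-t_{k+1}\geq c_*(t_*-t_k)$, and (b) gives $t_*-t_{k+k_0}\leq(t_*-t_k)/2$ for a fixed $k_0$. This proves (ii). It remains to choose $\ell$ larger than $\ell_1$, $2\ell_2$, $\ell_\ep+\ell_2$ and the lower bounds required of $t_c$ and $T-t_c$. None of these depends on $C$ or $T$, and Theorem \ref{thm:main} is proved.\qed

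\section{Proof of Theorem \ref{thm:loss}}\label{app:B}

For $u\in\Uad$, write again $v=u-u^*$ and $V=G*v$. For an interval $I\subset[0,T]$ of length $|I|\leq1$, choose by rescaling a smooth function $\chi_I\geq0$, compactly supported in the interior of $I$, with $\int\chi_I=1$ and $\|\cL^*\chi_I\|_{L^2}\lesssim|I|^{-m-1/2}$. Since $\cL V=v$,
\begin{equation}\label{eq:test}
\Big|\int\chi_Iv\Big|\lesssim|I|^{-m-1/2}\,\|V\|_{L^2(I)} .
\end{equation}

\paragraph{Lower bound in \eqref{eq:lossbb}.}
On $(t_*,t_*+1)$, the control $u^*$ stays at a positive distance from $0$ and $\Ub$. Divide this interval into $4N$ equal parts. A bang-bang control $u$ with at most $N$ windows is constant on at least $2N$ of them. On each such part $I$, \eqref{eq:test} gives $\|V\|_{L^2(I)}^2\gtrsim N^{-2m-1}$. We sum these inequalities and apply Lemma \ref{lem:growth}.

\paragraph{Upper bound in \eqref{eq:lossbb}.}
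Divide $[0,T]$ into $\lfloor N/(m+1)\rfloor$ equal parts. On each part we use the classical argument for Markov's moment problem \cite{KN}. Among the functions $0\leq u\leq\Ub$ which have the same moments of orders $0,\dots,2m-1$ as $u^*$, choose one which maximises the moment of order $2m$. Its moment vector lies on the boundary of the compact convex set of all moment vectors in $\mathbb R^{2m+1}$. A supporting hyperplane provides a nonzero polynomial $P$ of degree at most $2m$ such that $u=\Ub$ on $\{P>0\}$ and $u=0$ on $\{P<0\}$. So $u$ has at most $m+1$ windows in each part. The resulting control has at most $N$ windows, and $\int_0^Tu=C$.

On each part, $v$ is orthogonal to the polynomials of degree less than $2m$. Since $\psi\in W^{2m,\infty}$, it follows that $\int\psi v=O(N^{-2m})$. In $V(t)=\int_0^tG(t-s)v(s)\,ds$, the parts contained in $[0,t]$ contribute $O(N^{-2m})$ for the same reason, and the remaining piece contributes $O(N^{-m})$ by \eqref{eq:G}. For fixed $T$, $F$ is bounded below, so the second derivative of $s\mapsto J(u^*+sv)$ is $O(\|V\|_\infty^2)$. By \eqref{eq:dJ} and Taylor's formula, $J(u)-J(u^*)\lesssim N^{-2m}$.

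\paragraph{Lower bound in \eqref{eq:lossvar}.}
Let $r_k=r_0(c_*/2)^k$ with $r_0$ small, and $B_k=[t_*-r_k,t_*-r_{k+1}]$. By Lemma \ref{lem:scales}, each of the sets $\{u^*=\Ub\}$ and $\{u^*=0\}$ meets $B_k$ in a bounded number of intervals, of total length at least $c_*r_k/2$. So $B_k$ contains two intervals of length $\gtrsim r_k$ on which $u^*=\Ub$ and $u^*=0$ respectively.

If $\|V\|_{L^2}\leq c\,r_k^{m+1/2}$ with $c$ small, then by \eqref{eq:test} the weighted mean of $u$ exceeds $2\Ub/3$ on the first interval and is less than $\Ub/3$ on the second. The variation of $u$ on $B_k$ is then at least $\Ub/3$. If the variation of $u$ on $[0,T-\ell]$ is at most $N\Ub$, this cannot happen for all of $k=0,\dots,3N$. Hence $\|V\|_{L^2}^2\gtrsim r_{3N}^{2m+1}$, and Lemma \ref{lem:growth} gives the bound.

\paragraph{Upper bound in \eqref{eq:lossvar}.}
Let $u=0$ on $(t_{N-2},t_*)$ and $u=u^*$ elsewhere. This control is admissible. By Theorem \ref{thm:main}(i) and (iii), its variation on $[0,T-\ell]$ is at most $N\Ub$. Since $J$ is Lipschitz for the $L^1$ norm, Theorem \ref{thm:main}(ii) gives
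\[
J(u)-J(u^*)\lesssim t_*-t_{N-2}\leq\vartheta_2^{N-2}
\]
for large $N$. This completes the proof.\qed

\end{document}
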